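\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\oob}{\mathrm{oob}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\Tr}{\mathrm{Trace}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\title{Behavior of the out-of-bag stopping rule\\ in stochastic $L^2$-boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient boosting leaves some observations out at each step, and the improvements measured on them can be cumulated to choose the number of iterations. This out-of-bag rule is known from experience to stop early. We determine what it estimates and how much accuracy it loses. For penalized least squares base learners with a bounded number $d$ of degrees of freedom, the out-of-bag curve is asymptotically Mallows' $C_p$, with the degrees of freedom after $m$ steps of size $\lambda$ replaced by $\lambda m d$. This holds for every subsampling rate and uniformly in $\lambda\in(0,1]$. For smoothing splines of any order $r$, the worst-case squared error of the rule on the corresponding Sobolev ball is then equivalent to an explicit constant times $n^{-1/2}$, although the same run later reaches the minimax rate $n^{-2r/(2r+1)}$. We also treat stumps, and trees of any depth with large leaves. Whatever the splitting criterion, the rule cannot beat the rate $n^{-\beta/(\beta+p)}$ on $\beta$-H\"older functions of $p$ variables, which is the minimax rate in dimension $2p$.
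\end{abstract}

\noindent
\textbf{Keywords:} boosting, subsampling, out-of-bag estimate, early stopping, smoothing spline, regression tree.\\
\textbf{Mathematics subject classification:} 62G08, 62G20, 62L20.

\pagebreak
\tableofcontents

\section{Introduction}

Gradient boosting \citep{F01} builds a predictor by repeatedly fitting a weak learner to the current residuals. In the stochastic version of \cite{F02}, each fit uses only a random subsample, called the bag. The remaining observations look like a free validation set, as they do in bagging \citep{B96}. The R package \texttt{gbm} \citep{R07} uses them to select the number of iterations, as an alternative to a test set or to cross-validation.

Much is known about when boosting ought to be stopped. Early stopping gives consistency \citep{ZY05}, and it gives minimax rates for spline and kernel learners \citep{BY03,RWY14,WYW17}. Our starting point is the work of \cite{DE20} on linear base learners. They show that the stochastic algorithm has a deterministic limit as the learning rate vanishes, compute the training and test errors of this limit, and relate time to degrees of freedom. The limit has since been constructed for randomized trees and its sampling fluctuations have been described \citep{DD21,DD26}. Subsampling produces a third error curve, the out-of-bag one, which is the subject of this paper.

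We work with the regression model
\[
Y_i=f(x_i)+\varepsilon_i,\quad 1\leq i\leq n,
\]
where the design points $x_i\in[0,1]^p$ are deterministic and the errors are i.i.d., centered, with variance $\sigma^2>0$. The bags $\xi_1,\xi_2,\ldots$ are independent uniform subsets of $\{1,\ldots,n\}$ of size $k=sn$, $0<s<1$, drawn independently of the data. For a learning rate $\lambda\in(0,1]$, the algorithm is
\begin{equation}\label{eq:algo}
\hat F_0=\bar Y_n,\qquad \hat F_{m+1}=\hat F_m+\lambda h_m,\quad m\geq 0,
\end{equation}
where $h_m$ is the base learner fitted to the residuals $R_{m,i}=Y_i-\hat F_m(x_i)$, $i\in\xi_{m+1}$. We call $t=\lambda m$ the time. The \emph{out-of-bag curve} cumulates the changes of the squared error on the observations left out:
\begin{equation}\label{eq:oob}
\oob(m)=\sum_{l=0}^{m-1}\frac1{n-k}\sum_{i\notin\xi_{l+1}}\big(R_{l+1,i}^2-R_{l,i}^2\big).
\end{equation}
The \emph{out-of-bag rule} stops at the first minimizer $\hat m$ of this curve over all $m\geq0$. Users who ask \texttt{gbm} for its out-of-bag choice receive a warning:
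\begin{quote}
\textit{``OOB generally underestimates the optimal number of iterations although predictive performance is reasonably competitive.''}
\end{quote}

We ask by how much the rule underestimates, and whether its performance remains competitive in large samples. For penalized least squares learners with $d$ degrees of freedom, our main result is that
\begin{equation}\label{eq:informal}
\oob(m)\approx \mathrm{constant}+\mathrm{bias}^2(m)+\frac{2\sigma^2 d}{n}\,\lambda m,
\end{equation}
with an error small enough to locate the minimizer. The last term is linear in time, whereas the variance of a boosted spline of order $r$ grows like $t^{1/(2r)}/n$. We deduce that the rule stops too early by a power of $n$ and loses a power of $n$ in accuracy, and we compute its worst-case error with the exact constant. Neither a smaller learning rate nor another subsampling rate changes this. By a separate argument, we prove a polynomial gap to the minimax rate for regression trees, including greedy stumps.

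We have found no earlier rate of convergence for this rule. Its conservative behavior is documented empirically by \cite{R07}; an unpublished note by the same author on the subject \citep{R03} was not available to us. The closest theory concerns deterministic iterations stopped when smoothed residuals reach the noise level \citep{BM12,S20,AC20,CW21}. Formula~\eqref{eq:informal} shows that the out-of-bag rule acts like a rule of this family, with the smoothing imposed by the base learner. \cite{S20} proved for spectral cut-off that too much smoothing of the residuals gives suboptimal rates, and the exponent that we find for splines is the one known in kernel regression when the decay of the eigenvalues is not exploited \citep{BPR07}. Other rules without a validation set compare gradients with their sampling noise \citep{MBLH17}, or use an information criterion \citep{LKS20}, a restricted likelihood \citep{YWLLL26} or the discrepancy principle along stochastic gradient descent \citep{JPS26}.

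Our results have some restrictions. The loss is quadratic and the error is measured at the design points. We study the curve~\eqref{eq:oob} itself, without the smoothing of its increments that \texttt{gbm} applies. For trees we prove only a lower bound on the error, and trees with more than two leaves must have leaves of size proportional to $n$.

Section~\ref{sec:linear} deals with linear base learners. It gives the vanishing learning rate limit of the out-of-bag curve (Proposition~\ref{prop:limit}), the precise form of~\eqref{eq:informal} (Theorem~\ref{thm:main}) and the exact worst-case error for splines (Theorem~\ref{thm:sharp}). Trees are treated in Section~\ref{sec:trees} (Theorem~\ref{thm:trees}). In Section~\ref{sec:illustration} we work out the example used in the simulations of \cite{DE20}. The proofs are in Section~\ref{sec:proofs}.

\section{Out-of-bag stopping with linear base learner}\label{sec:linear}

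\subsection{Framework}

For $A\subset\{1,\ldots,n\}$ we write $\langle u,v\rangle_A=|A|^{-1}\sum_{i\in A}u_iv_i$ and $\|u\|_A^2=\langle u,u\rangle_A$, with the index $n$ when $A$ is the whole sample. In these expressions a function stands for the vector of its values at the design points. A tilde denotes centering, as in $\tilde Y=Y-\bar Y_n$. The \emph{error} of a predictor $F$ is $\|F-f\|_n^2$. Up to the additive constant $\sigma^2$, this is its mean test error on new responses at the same design points.

Since $\|u\|_n^2=s\|u\|_\xi^2+(1-s)\|u\|_{\xi^c}^2$, every base learner satisfies
\begin{equation}\label{eq:identity}
(1-s)\,\oob(m)=\|R_m\|_n^2-\|R_0\|_n^2+s\sum_{l<m}G_l,
\end{equation}
where $G_l=\|R_l\|_{\xi_{l+1}}^2-\|R_{l+1}\|_{\xi_{l+1}}^2$ is the gain in the bag. If $h_l$ is a least squares fit on a linear space, possibly with a quadratic penalty, then $\langle R_l,h_l\rangle_{\xi_{l+1}}\geq\|h_l\|_{\xi_{l+1}}^2$ and hence
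\begin{equation}\label{eq:gain}
G_l\geq\lambda\|h_l\|_{\xi_{l+1}}^2\geq0.
\end{equation}
So the rule minimizes a penalized training error. The penalty keeps growing even when the fit no longer progresses, because each new bag contains sampling fluctuations for the learner to fit.

\subsection{The vanishing learning rate asymptotic}

We first fix the data and let $\lambda\to0$. Suppose that the learner fitted to $(y_j)_{j\in\xi}$ returns $\sum_j y_jg_j(\cdot,\xi)$, for bounded functions $g_j(\cdot,\xi)$ that vanish when $j\notin\xi$. Define the matrices
\[
\bar S_{ij}=\E[g_j(x_i,\xi)],\qquad S^{\mathrm{out}}_{ij}=\E[g_j(x_i,\xi)\mid i\notin\xi].
\]
By Theorem~3.6 of \cite{DE20}, $R_{[t/\lambda]}$ converges in probability to $R(t)=e^{-t\bar S}\tilde Y$, uniformly on compact time intervals. Let $\mathrm{err}(t)=\|R(t)\|_n^2$ be the training error of the limit. Its number of degrees of freedom $\df(t)$ is the trace of the map $Y\mapsto Y-R(t)$.

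\begin{proposition}\label{prop:limit}
\begin{enumerate}
\item[i)] As $\lambda\to0$, in probability and uniformly on compact time intervals,
\[
\oob([t/\lambda])\longrightarrow\oob_0(t)=-2\int_0^t\langle R(u),S^{\mathrm{out}}R(u)\rangle_n\,\rmd u.
\]
\item[ii)] Let $g_j(x,\xi)=K(x,x_j)/k$ for $j\in\xi$, where $K$ is a positive semi-definite kernel with $K(x,x)\equiv d$, and let $\tilde Y\neq0$. Then, for every subsampling rate, $\oob_0$ has the same minimizers as the convex function
\[
t\mapsto\log\mathrm{err}(t)+2dt/n.
\]
Akaike's criterion $\log\mathrm{err}(t)+2\,\df(t)/n$ is strictly decreasing up to the first of these minimizers.
\end{enumerate}
\end{proposition}

For this simple learner, the limiting rule is exactly Akaike's criterion with $\df(t)$ replaced by $t\,\Tr(\bar S)$, and there is no data set on which it stops later than Akaike's criterion.

\subsection{The large sample asymptotic}

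We now let $n\to\infty$ and study the algorithm~\eqref{eq:algo} itself, at any learning rate.

\begin{assumption}\label{ass:data}
The law of the errors is fixed and sub-Gaussian. There are constants $s_0>0$ and $\kappa\geq1$ such that $s_0\leq s\leq1-s_0$ and $\|f\|_n\leq\kappa$.
\end{assumption}

The design, the function $f$, the base learner and the rates $s$ and $\lambda$ may all depend on $n$. In particular our statements are uniform in $\lambda\in(0,1]$. The positive constants $c,C$ never depend on $n$, $\lambda$ or $m$, and $a\asymp b$ means $cb\leq a\leq Cb$. ``With high probability'' means with probability tending to one.

\begin{assumption}\label{ass:learner}
The learner fitted to $(y_i)_{i\in\xi}$ returns the minimizer of $\|y-h\|_\xi^2+J(h)$ over a space $\mathcal H$ of functions containing the constants. Here $J$ is a non-negative quadratic form with $J(1)=0$, and $\mathcal H$ is a Hilbert space for the norm $|h|^2=\|h\|_n^2+J(h)$. Moreover, for some fixed $r>1/2$:
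\begin{enumerate}
\item[a)] $\max_i h(x_i)^2\leq\kappa\,(\|h\|_\xi^2+J(h))$ for all $h\in\mathcal H$ and all $\xi$ of size $k$;
\item[b)] the eigenvalues $\mu_1\geq\cdots\geq\mu_n$ of the smoothing matrix $S$ of the learner on the whole sample satisfy $\mu_j\leq\kappa j^{-2r}$.
\end{enumerate}
\end{assumption}

Condition a) bounds the leverage of each observation. The main example is the smoothing spline, see Proposition~\ref{prop:spline}. The matrix $S$ is symmetric, its eigenvalues lie in $[0,1]$, and $\mu_1=1$. We choose eigenvectors $u_1\equiv1,u_2,\ldots,u_n$, orthonormal for $\langle\cdot,\cdot\rangle_n$, and put $\theta_j=\langle f,u_j\rangle_n$. The number of degrees of freedom of the base learner is $d=\Tr(S)\in[1,C]$. Boosting without subsampling gives the fitted values $\hat F_m^\circ=Y-(I-\lambda S)^m\tilde Y$, with squared bias
\[
B(m)=\|(I-\lambda S)^m\tilde f\|_n^2=\sum_{j\geq2}\theta_j^2(1-\lambda\mu_j)^{2m}.
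\]

We first show that subsampling hardly changes the predictor, up to times of order $n$. The general variance bound of \citet[Proposition~3.4]{DE20} grows exponentially in time and cannot be used on this range.

\begin{proposition}\label{prop:path}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:learner} hold and fix $a>0$. For $n$ large and $t=\lambda m\leq an$,
\begin{align}
\E\|\hat F_m-\hat F_m^\circ\|_n^2&\leq C\Big(\frac{\lambda\log(2+t)}{n}+\frac{1+t}{n^2}\Big),\label{eq:path1}\\
\E\big(\|\hat F_m-f\|_n-\sqrt{B(m)}\big)^2&\leq C\,\frac{(1+t)^{1/(2r)}}{n}.\label{eq:path2}
\end{align}
\end{proposition}

The error thus obeys the usual trade-off between $B(m)$ and $t^{1/(2r)}/n$. The out-of-bag curve follows another one. Define
\[
\Gamma(m)=B(m)+\frac{2\sigma^2d}{n}\,\lambda m,\qquad \Gamma_*=\min_{m\geq0}\Gamma(m).
\]

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:learner} hold and $\Gamma_*\to0$. There is a random variable $Z$, not depending on $m$, such that for all $a,\delta>0$ the following holds with high probability.
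\begin{enumerate}
\item[i)] For all $m\leq an/\lambda$,
\[
|\oob(m)-Z-\Gamma(m)|\leq\delta\,\Gamma(m)+n^{\delta-1}.
\]
\item[ii)] The out-of-bag curve attains its minimum over all $m\geq0$, and
\[
\Gamma(\hat m)\leq(1+\delta)\Gamma_*+n^{\delta-1},\qquad
\big|\,\|\hat F_{\hat m}-f\|_n^2-B(\hat m)\big|\leq\delta\,\Gamma_*+n^{\delta-1}.
\]
\end{enumerate}
\end{theorem}

The condition $\Gamma_*\to0$ only asks that the bias vanish at some time $t=o(n)$. Point i) has the form of the classical expansions of $C_p$ \citep{L87}, but $\Gamma$ is not the risk. The proof shows that, to the same precision, $\oob(m)$ is a constant plus $\|R_m\|_n^2+2\sigma^2dt/n$. This is $C_p$ with $dt$ degrees of freedom, while $\hat F_m^\circ$ has only $O((1+t)^{1/(2r)})$. The subsampling rate does not appear in $\Gamma$, and there is no correction for large learning rates.

\subsection{Stopping time and test error}

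When the bias decays polynomially, the stopping time and the error can be read from Theorem~\ref{thm:main}. The parameter $\beta>0$ below is the smoothness of $f$, and we put
\[
t_n=n^{2r/(2\beta+1)},\qquad m_n=[t_n/\lambda].
\]

\begin{corollary}\label{cor:rates}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:learner} hold and $B(m)\asymp(1+\lambda m)^{-\beta/r}$ for $\lambda m\leq n$.
\begin{enumerate}
\item[i)] With high probability,
\[
\lambda\hat m\asymp n^{r/(\beta+r)}\quad\text{and}\quad\|\hat F_{\hat m}-f\|_n^2\asymp n^{-\beta/(\beta+r)}.
\]
\item[ii)] If $\beta\geq r-1/2$, then $\E\|\hat F_{m_n}-f\|_n^2\leq Cn^{-2\beta/(2\beta+1)}$ for $n$ large, and the expected error is strictly larger at every $m\leq c\,m_n$ than at $m_n$.
\end{enumerate}
\end{corollary}

The rule thus replaces $2\beta+1$ by $2\beta+2r$ in both exponents. The restriction on $\beta$ in point ii) only serves to ensure $t_n\leq n$.

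For smoothing splines we can compute the worst case exactly. Let $p=1$, and fix an integer $r\geq1$ and $\nu>0$. Take for $\mathcal H$ the Sobolev space of order $r$ on $[0,1]$, with $J(h)=\nu\int_0^1(h^{(r)})^2$. Suppose that the design points are distinct and that
\begin{equation}\label{eq:design}
\sup_{x\in[0,1]}\Big|\frac1n\#\{i:x_i\leq x\}-x\Big|\leq\frac{\log n}{\sqrt n}.
\end{equation}
This holds for a regular grid, and with high probability for a uniform random design. We call this the \emph{spline setting}. Write $\mu_j=1/(1+\nu\ell_j)$; the numbers $\ell_j$ do not depend on $\nu$. Eigenvalue estimates of the following kind are classical \citep{Sp85}, and we include a proof under~\eqref{eq:design}.

\begin{proposition}\label{prop:spline}
In the spline setting with $s\geq s_0$, Assumption~\ref{ass:learner} holds for some $\kappa$ and all large $n$. Moreover $\ell_j\sim(\pi j)^{2r}$ when $j\to\infty$ with $j=o(\sqrt n/\log n)$.
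\end{proposition}

For $\beta,\rho>0$, consider the ellipsoid
\[
\mathcal F(\beta,\rho)=\Big\{f:\ \|f\|_n\leq1,\ \sum_j\ell_j^{\beta/r}\theta_j^2\leq\rho^2\Big\}.
\]
For $\beta=r$, the second constraint says that $f$ agrees on the design with a function $h$ such that $\int_0^1(h^{(r)})^2\leq\rho^2$.

\begin{theorem}\label{thm:sharp}
In the spline setting, under Assumption~\ref{ass:data}, fix $\beta,\rho>0$ and let
\[
v_n=\rho^{2r/(\beta+r)}\Big(\frac{\nu d\sigma^2}{n}\Big)^{\beta/(\beta+r)}.
\]
\begin{enumerate}
\item[i)] For every sequence $f_n\in\mathcal F(\beta,\rho)$, $\|\hat F_{\hat m}-f_n\|_n^2\leq(1+o_\P(1))\,v_n$.
\item[ii)] There is a sequence $f_n\in\mathcal F(\beta,\rho)$, which depends neither on $\lambda$ nor on $s$, such that $\|\hat F_{\hat m}-f_n\|_n^2/v_n\to1$ in probability.
\item[iii)] If $\beta\geq r-1/2$, then $\sup_{f\in\mathcal F(\beta,\rho)}\E\|\hat F_{m_n}-f\|_n^2=O(n^{-2\beta/(2\beta+1)})$.
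\end{enumerate}
\end{theorem}

On the Sobolev ball of order $r$, the worst-case error of the out-of-bag rule is therefore equivalent to
\[
\rho\,\sigma\sqrt{\nu d/n}.
\]
The rate is $n^{-1/2}$ for every $r$. With cubic splines, continuing the same run gives $n^{-4/5}$.

\section{Out-of-bag stopping with regression trees}\label{sec:trees}

\subsection{Framework}

Greedy trees are not linear, and there is no formula for their bias. The identity~\eqref{eq:identity} still applies, and it gives a lower bound that does not depend on how the splits are chosen. The dimension $p$ is fixed in this section.

\begin{assumption}\label{ass:trees}
The design has no ties in any coordinate. Each $h_m$ is constant on the leaves of a partition of $[0,1]^p$ into boxes. Each leaf meets the bag, and its value is the mean of its in-bag residuals. The partition is an arbitrary function of the data, of $\xi_1,\ldots,\xi_{m+1}$ and of independent auxiliary randomness. One of the following conditions holds:
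\begin{enumerate}
\item[(S)] every tree has at most two leaves;
\item[(D)] every leaf of every tree contains at least $n/\kappa$ in-bag observations.
\end{enumerate}
\end{assumption}

Case (S) contains Friedman's algorithm with greedy stumps, with or without a minimal leaf size. Let $\mathcal A$ be the family of non-empty sets of observations that are cut out by an axis-parallel half-space in case (S), or by a box containing at least $n/\kappa$ design points in case (D). The largest correlation of a vector $v$ with a possible leaf is
\[
\|v\|_*=\max_{A\in\mathcal A}\frac{|\langle v,\one_A\rangle_n|}{\|\one_A\|_n}.
\]

\subsection{Signals that the rule does not detect}

\begin{theorem}\label{thm:trees}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:trees} hold and $\sqrt n\,\|\tilde f\|_*\to0$. Then the out-of-bag curve attains its minimum with high probability, and
\[
\lambda\hat m=O_\P\big((\log n)^{3p}\big),\qquad
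\|\hat F_{\hat m}-\bar Y_n\|_n^2=O_\P\big((\log n)^{3p}/n\big).
\]
\end{theorem}

If no single leaf sees the signal above the noise level, the rule thus returns essentially the constant predictor. This is so however large the variance $\|\tilde f\|_n^2$ of the signal is, within Assumption~\ref{ass:data}.

\begin{corollary}\label{cor:trees}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:trees} hold, with a design drawn i.i.d. from the uniform law on $[0,1]^p$, independently of the errors and the bags. Let $\beta>0$ and let $w_n=o(n^{-\beta/(\beta+p)})$ be positive. There are functions $f_n$ in the unit ball of the H\"older space of order $\beta$ such that $\|\hat F_{\hat m}-f_n\|_n^2/w_n\to\infty$ in probability.
\end{corollary}

The minimax rate on this ball is $n^{-2\beta/(2\beta+p)}$ \citep{St82}. Stumps produce additive fits, so for them the relevant case is $p=1$. On Lipschitz functions the rule then cannot beat $n^{-1/2}$, against a minimax rate of $n^{-2/3}$. Unlike in Section~\ref{sec:linear}, we make no claim about the error at the best stopping time, which depends on the splitting criterion.

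\section{Illustration}\label{sec:illustration}

\cite{DE20} illustrate their results with cubic smoothing splines, a uniform design and a regression function taken from \cite{ZY05}. After rescaling to $[0,1]$, this function is the double tent
\begin{equation}\label{eq:tent}
f(x)=1-\big|\,2|2x-1|-1\,\big|.
\end{equation}
The order of its bias can be computed, so that no simulation is needed to find the rates.

\begin{proposition}\label{prop:tent}
In the spline setting with $r=2$, let $f$ be a fixed function that is continuous and piecewise affine but not affine, such as~\eqref{eq:tent}. Then $B(m)\asymp(1+\lambda m)^{-3/4}$ for $\lambda m\leq n$ and $n$ large.
\end{proposition}

Corollary~\ref{cor:rates} applies with $\beta=3/2$. For every learning rate and every subsampling rate, it gives the following orders.
\begin{center}
\begin{tabular}{lcc}
\hline
 & time & error\\
\hline
out-of-bag rule & $\asymp n^{4/7}$ & $\asymp n^{-3/7}$\\
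same run, continued & $n$ & $O(n^{-3/4})$\\
\hline
\end{tabular}
\end{center}
The loss of accuracy is thus not confined to least favorable sequences. On this fixed function, the number of iterations is too small by a factor of order at least $n^{3/7}$, and the error is too large by a factor of order at least $n^{9/28}$.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

We write $[X]_q$ for the $L^q$ norm of a random variable, $\E_l$ for the expectation given the data and the first $l$ steps, and $\omega=s/(1-s)$. Constants $C_q$ may depend on $q\geq2$, and bounds involving them hold for $n$ large depending on $q$.

We use two standard inequalities. First, martingale differences $X_l$ with values in a Hilbert space satisfy
\begin{equation}\label{eq:burkholder}
\Big[\,\Big|\sum_lX_l\Big|\,\Big]_q^2\leq C_q\sum_l\big[\,|X_l|\,\big]_q^2.
\end{equation}
This is the square function inequality \citep{Bu88} followed by Minkowski's inequality. Second, the indicators $\one_{i\in\xi}$ are negatively associated \citep{JP83}. Together with Hoeffding's lemma this gives, for real numbers $a_i$ of the same sign,
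\begin{equation}\label{eq:mgf}
\E\exp\Big(\sum_ia_i(\one_{i\in\xi}-s)\Big)\leq\exp\Big(\frac18\sum_ia_i^2\Big).
\end{equation}

\begin{lemma}\label{lem:sampling}
Let $v_1,\ldots,v_n$ be vectors of a Hilbert space, with mean $\bar v$, and let $X=k^{-1}\sum_{i\in\xi}v_i-\bar v$. If $s_0\leq s\leq1-s_0$, then
\[
\E X=0,\qquad \E|X|^2=\frac1{\omega(n-1)}\Big(\frac1n\sum_i|v_i|^2-|\bar v|^2\Big),\qquad [\,|X|\,]_q\leq C_q[\,|X|\,]_2.
\]
\end{lemma}

\begin{proof}
The two equalities are the usual formulas for sampling without replacement. For the inequality, assume $\bar v=0$, so that $kX=\sum_i(\one_{i\in\xi}-s)v_i$. For real $v_i$, separate the positive and the negative terms and use~\eqref{eq:mgf} to get $[kX]_q^2\leq C_q\sum_iv_i^2$. In general, apply this to each coordinate in an orthonormal basis, and sum with Minkowski's inequality in $L^{q/2}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:linear}}

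\begin{proof}[Proof of Proposition~\ref{prop:limit}]
\textit{Point i).} On a compact time interval the residuals are bounded by a constant, since each step multiplies their norm by at most $1+O(\lambda)$. The increments of $\oob$ are then $O(\lambda)$, with conditional mean $-2\lambda\langle R_l,S^{\mathrm{out}}R_l\rangle_n+O(\lambda^2)$. The martingale part has variance $O(\lambda)$ and vanishes uniformly by Doob's inequality. The sum of the conditional means converges to the integral.

\smallskip\noindent
\textit{Point ii).} We have $\bar S_{ij}=K(x_i,x_j)/n$. Since $\P(j\in\xi\mid i\notin\xi)=k/(n-1)$ for $j\neq i$, we also have $S^{\mathrm{out}}=\frac n{n-1}(\bar S-\frac dnI)$. As $\mathrm{err}'=-2\langle R,\bar SR\rangle_n$,
\[
\oob_0'(t)=\frac n{n-1}\,\mathrm{err}(t)\,\frac{\rmd}{\rmd t}\Big(\log\mathrm{err}(t)+\frac{2dt}n\Big).
\]
The function $\mathrm{err}$ is a positive combination of exponentials, hence log-convex, and the first claim follows. If $P$ is the centering projection, then $\df'(t)=\Tr(\bar Se^{-t\bar S}P)\leq\Tr(\bar S)=d$, which gives the second claim.
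\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
We prove bounds in every $L^q$, which will also serve for Theorem~\ref{thm:main}. Let $M=[an/\lambda]$.

\smallskip\noindent
\textit{One step.} Let $(\cdot,\cdot)$ be the scalar product of $\mathcal H$. Averaging condition a) over $\xi$ shows that $h(x_i)=(h,\phi_i)$ for some $\phi_i\in\mathcal H$ with $|\phi_i|^2\leq\kappa$. The evaluation map $\Phi:\mathcal H\to(\mathbb R^n,\|\cdot\|_n)$ has norm at most one, and $\Phi^*y=n^{-1}\sum_iy_i\phi_i$ is the learner fitted to the whole sample. Hence $S=\Phi\Phi^*$ and $S_{ii}=|\phi_i|^2/n\leq\kappa/n$. Put $T=\Phi^*\Phi$ and
\[
g_l=\Phi^*R_l,\qquad
\zeta_l=\frac1k\sum_{i\in\xi_{l+1}}R_{l,i}\phi_i-g_l,\qquad
\Delta_l=\frac1k\sum_{i\in\xi_{l+1}}\phi_i\otimes\phi_i-T.
\]
By condition a), $(h,(I+\Delta_l)h)=\|h\|_{\xi_{l+1}}^2+J(h)\geq|h|^2/(1+\kappa)$. The normal equations are $(I+\Delta_l)h_l=g_l+\zeta_l$. It follows that $|h_l|\leq C\|R_l\|_n$, and that $\eta_l=h_l-g_l$ satisfies
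\begin{equation}\label{eq:eta}
\eta_l=\zeta_l-\Delta_lh_l=(I+\Delta_l)^{-1}(\zeta_l-\Delta_lg_l).
\end{equation}
Apply Lemma~\ref{lem:sampling} in $\mathcal H$ and in the space of Hilbert--Schmidt operators. We obtain $\E_l\zeta_l=0$, $\E_l\Delta_l=0$ and
\begin{equation}\label{eq:moments}
\E_l\|\Delta_l\|^q\leq C_qn^{-q/2},\qquad
\E_l|\zeta_l|^q+\E_l|\eta_l|^q\leq C_qn^{-q/2}\|R_l\|_n^q.
\end{equation}
By~\eqref{eq:eta}, $\E_l\eta_l=-\E_l[\Delta_l\eta_l]$, so that $|\E_l\eta_l|\leq C\|R_l\|_n/n$.

\smallskip\noindent
\textit{Accumulation of the perturbations.} The difference $D_m=\hat F_m-\hat F_m^\circ\in\mathcal H$ satisfies $D_{m+1}=(I-\lambda T)D_m+\lambda\eta_m$, whence
\[
D_m=\lambda\sum_{l<m}(I-\lambda T)^{m-1-l}\eta_l.
\]
We have $\|I-\lambda T\|\leq1$ and
\[
\|\Phi(I-\lambda T)^j\|^2\leq\sup_{0\leq\mu\leq1}\mu(1-\lambda\mu)^{2j}\leq(1+2\lambda j)^{-1}.
\]
Moreover $\lambda\sum_{j<m}(1+2\lambda j)^{-1}\leq C\log(2+t)$ and $\lambda\sum_{j<m}(1+2\lambda j)^{-1/2}\leq C\sqrt{1+t}$. Let $\varrho=\max_{l\leq M}[\,\|R_l\|_n]_q$, which is finite because $\|R_{l+1}\|_n\leq C\|R_l\|_n$. We use~\eqref{eq:burkholder} for the terms $\eta_l-\E_l\eta_l$ and the triangle inequality for the terms $\E_l\eta_l$. For $m\leq M$, this yields
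\begin{equation}\label{eq:D}
[\,\|D_m\|_n]_q\leq C_q\varrho\Big(\sqrt{\frac{\lambda\log(2+t)}n}+\frac{\sqrt{1+t}}n\Big),\qquad
[\,|D_m|\,]_q\leq C_q\varrho\Big(\sqrt{\frac tn}+\frac tn\Big).
\end{equation}
Since $\|R_m\|_n\leq\|Y\|_n+\|D_m\|_n$, the first bound gives $\varrho\leq C_q+\varrho/2$ for $n$ large. Thus $\varrho\leq C_q$, and~\eqref{eq:path1} follows.

\smallskip\noindent
\textit{The noise.} On the design we have the decomposition
\begin{equation}\label{eq:decomp}
\hat F_m-f=-b_m+N_m+D_m,\qquad b_m=(I-\lambda S)^m\tilde f,\quad N_m=\varepsilon-(I-\lambda S)^m\tilde\varepsilon.
\end{equation}
The variables $z_j=\langle\varepsilon,u_j\rangle_n$ satisfy $[z_j]_q\leq C_q/\sqrt n$. Put
\[
w_j=\min(1,(1+t)\mu_j),\qquad \Sigma_m=\sum_jw_jz_j^2,\qquad V(m)=(1+t)^{1/(2r)}/n.
\]
Condition b) gives $\sum_jw_j\leq C(1+t)^{1/(2r)}$, so that $[\Sigma_m]_q\leq C_qV(m)$. The coordinate of $N_m$ on $u_j$ is $z_j$ times a number in $[0,w_j]$. Therefore
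\begin{equation}\label{eq:N}
\|N_m\|_n^2\leq\langle\varepsilon,N_m\rangle_n\leq\Sigma_m.
\end{equation}
Finally $\|b_m\|_n^2=B(m)$, and~\eqref{eq:D} gives $[\,\|D_m\|_n^2]_q\leq C_qV(m)$ because $t\leq an$. This proves~\eqref{eq:path2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We keep the notation of the previous proof. Let $m_*$ be a minimizer of $\Gamma$. Since $\Gamma_*\to0$, we have $m_*\leq M$ for $n$ large. Note that $\lambda m/n\leq C\Gamma(m)$, and that $\Gamma(m)\leq C$ for $m\leq M$. Call a process $(X_m)$ \emph{negligible} if, for every $\delta>0$, with high probability,
\[
|X_m|\leq\delta\,\Gamma(m)+n^{\delta-1}\quad\text{for all }m\leq M.
\]

\smallskip\noindent
\textit{Step 1: a criterion.} Let $\gamma(m)=1+n\Gamma(m)$ and $\vartheta=\frac12+\frac1{4r}<1$. We claim that $(X_m)$ is negligible if, for every $q$ and on the range $0\leq m\leq M$,
\begin{equation}\label{eq:criterion}
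[X_m]_q\leq C_q\frac{\log n}n\,\gamma(m)^\vartheta\qquad\text{and}\qquad[X_{m+1}-X_m]_q\leq C_q\lambda.
\end{equation}
Cut $\{0,\ldots,M\}$ into $O(n^2)$ intervals of diameter at most $1/(\lambda n)$. On each interval, the oscillation of $X$ has $L^q$ norm at most $C_q/n$. Comparing with the point of the interval where $\gamma$ is smallest, we see that the maximum of $|X_m|/\gamma(m)^\vartheta$ over the interval has $L^q$ norm at most $C_q(\log n)/n$. The maximum over all $m\leq M$ then has $L^q$ norm at most $C_qn^{2/q-1}\log n$. As $q$ is arbitrary, for every $\delta'>0$ we have, with high probability, $n|X_m|\leq n^{\delta'}\gamma(m)^\vartheta$ for all $m\leq M$. Young's inequality bounds the right-hand side by $\delta\gamma(m)+C_\delta n^{\delta'/(1-\vartheta)}$. The claim follows by taking $\delta'$ small.

\smallskip\noindent
\textit{Step 2: the training error.} We have
\begin{equation}\label{eq:train}
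\|R_m\|_n^2=\|\varepsilon\|_n^2+B(m)+X_m^{(1)}-2X_m^{(2)},
\end{equation}
where $X_m^{(1)}=\|\hat F_m-f\|_n^2-B(m)$ and $X_m^{(2)}=\langle\varepsilon,\hat F_m-f\rangle_n$. We show that both processes are negligible. Their increments satisfy~\eqref{eq:criterion}, because $|h_m|\leq C\|R_m\|_n$, $\varrho\leq C_q$ and $|B(m+1)-B(m)|\leq C\lambda$.

For their size we use~\eqref{eq:decomp}. The term $\langle\varepsilon,D_m\rangle_n$ needs care, since $D_m$ depends on $\varepsilon$. Let $a_j=\langle D_m,u_j\rangle_n=(D_m,\Phi^*u_j)$. The vectors $\Phi^*u_j$ are orthogonal, with squared norms $\mu_j$. Hence $a_j=0$ when $\mu_j=0$, and $\sum_{\mu_j>0}a_j^2/\mu_j\leq|D_m|^2$. The Cauchy--Schwarz inequality with weights $w_j$ gives
\[
\langle\varepsilon,D_m\rangle_n^2=\Big(\sum_jz_ja_j\Big)^2\leq\Sigma_m\Big(\|D_m\|_n^2+\frac{|D_m|^2}{1+t}\Big).
\]
By~\eqref{eq:D} we get $[\langle\varepsilon,D_m\rangle_n]_q\leq C_qV(m)$. We also have $[\langle\varepsilon,b_m\rangle_n]_q\leq C_q\sqrt{B(m)/n}$. Together with~\eqref{eq:N}, these bounds give
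\[
[X_m^{(1)}]_q+[X_m^{(2)}]_q\leq C_q\big(\sqrt{B(m)V(m)}+V(m)\big)\leq C_q\gamma(m)^\vartheta/n,
\]
where we used $B(m)\leq\gamma(m)/n$ and $V(m)\leq C\gamma(m)^{1/(2r)}/n$.

\smallskip\noindent
\textit{Step 3: the penalty.} The averages of $R_{l,i}\phi_i$ and of $\phi_i\otimes\phi_i$ over $i\notin\xi_{l+1}$ are $g_l-\omega\zeta_l$ and $T-\omega\Delta_l$. Expanding the squares in~\eqref{eq:oob}, we obtain
\begin{equation}\label{eq:penalty}
\oob(m)=\|R_m\|_n^2-\|R_0\|_n^2+\lambda\sum_{l<m}p_l,\qquad
p_l=2\omega(\zeta_l,h_l)-\lambda\omega(h_l,\Delta_lh_l).
\end{equation}
Let $e_l=|g_l|+\|R_l\|_n/\sqrt n$. By~\eqref{eq:moments}, $\E_l|h_l|^q\leq C_qe_l^q$. Since also $|h_l|\leq C\|R_l\|_n$, H\"older's inequality gives
\begin{equation}\label{eq:p-size}
\E_l|p_l|^q\leq C_q\big(\|R_l\|_n\,e_l/\sqrt n\big)^q.
\end{equation}
The conditional mean of $p_l$ is smaller. Indeed, \eqref{eq:eta} and the centering of $\zeta_l$ and $\Delta_l$ give
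\[
\E_l(\zeta_l,h_l)=\E_l|\zeta_l|^2-\E_l(\zeta_l,\Delta_lh_l),\qquad
\E_l(h_l,\Delta_lh_l)=\E_l(2g_l+\eta_l,\Delta_l\eta_l).
\]
The two expectations on the right that contain $\Delta_l$ are $O(\|R_l\|_ne_l/n)$ by~\eqref{eq:moments}. Lemma~\ref{lem:sampling} gives
\[
\omega\,\E_l|\zeta_l|^2=\frac1{n-1}\Big(\sum_iS_{ii}R_{l,i}^2-|g_l|^2\Big).
\]
This is where the subsampling rate cancels. As $|g_l|\leq\|R_l\|_n$ and $S_{ii}\leq\kappa/n$, we conclude that
\begin{equation}\label{eq:p-mean}
\Big|\E_lp_l-\frac2n\sum_iS_{ii}R_{l,i}^2\Big|\leq\frac Cn\,\|R_l\|_n\,e_l.
\end{equation}

\smallskip\noindent
\textit{Step 4: the fluctuations of the penalty.} Let $\mathcal M_m=\lambda\sum_{l<m}(p_l-\E_lp_l)$. Write
\[
g_l=\Phi^*b_l+\Phi^*(I-\lambda S)^l\tilde\varepsilon-TD_l.
\]
The first term has squared norm $\langle b_l,Sb_l\rangle_n\leq(B(l)-B(l+1))/\lambda$. The other two have squared norms at most $\sum_j\mu_jz_j^2$ and $\|D_l\|_n^2$. Hence
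\[
[e_l]_q^2\leq C_q\Big(\frac{B(l)-B(l+1)}\lambda+\frac{\log n}n\Big).
\]
By~\eqref{eq:p-size}, $[p_l]_q\leq C_q[e_l]_{2q}/\sqrt n\leq C_q$. Applying~\eqref{eq:burkholder} to the steps between $m$ and $m_*$, we get
\[
[\mathcal M_m-\mathcal M_{m_*}]_q^2\leq\frac{C_q}n\Big(|B(m)-B(m_*)|+\lambda|m-m_*|\frac{\log n}n\Big)\leq C_q\frac{\log n}n\,\Gamma(m),
\]
because $\Gamma(m_*)\leq\Gamma(m)$. By Step 1, $\mathcal M_m-\mathcal M_{m_*}$ is negligible.

\smallskip\noindent
\textit{Step 5: the drift of the penalty.} Fix $\delta\in(0,1)$. The constants in this step do not depend on $\delta$. By Chebyshev's inequality and Step 2, with high probability,
\[
\|\varepsilon\|_n\leq2\sigma,\qquad|\Phi^*\varepsilon|\leq\delta,\qquad\Big|\sum_iS_{ii}\varepsilon_i^2-\sigma^2d\Big|\leq\delta,
\]
and $\|\hat F_l-f\|_n\leq\sqrt{B(l)}+\delta$ for all $l\leq M$. On this event, inserting $R_l=\varepsilon-(\hat F_l-f)$ in~\eqref{eq:p-mean} gives, for $n$ large,
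\[
\Big|\E_lp_l-\frac{2\sigma^2d}n\Big|\leq\frac Cn\big(\sqrt{B(l)}+\delta\big).
\]
The sequence $B$ is non-increasing, and H\"older's inequality gives $B(l)\leq B(0)^{1-l/m_*}B(m_*)^{l/m_*}$ for $0<l\leq m_*$. So for $n$ large and all $l\geq\delta m_*$, we have $B(l)\leq\kappa^2\Gamma_*^\delta\leq\delta^2$. There are at most $1+\delta m_*$ other values of $l$, and for those $B(l)\leq\kappa^2$. Therefore, for all $m\leq M$,
\[
\Big|\lambda\sum_{l<m}\E_lp_l-\frac{2\sigma^2d}n\lambda m\Big|\leq\frac{C\lambda}n(1+\delta m_*+\delta m)\leq\frac Cn+C\delta\,\Gamma(m).
\]
This difference is thus negligible. With~\eqref{eq:train} and~\eqref{eq:penalty}, point i) follows for
\[
Z=\|\varepsilon\|_n^2-\|R_0\|_n^2+\mathcal M_{m_*}.
\]

\smallskip\noindent
\textit{Step 6: the minimizer.} Take $a=4/s_0$. Then $\Gamma(M)\geq2\sigma^2a-o(1)$ and $B(M)\leq\Gamma_*\to0$. By point i) and~\eqref{eq:train}, with high probability,
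\[
\oob(M)-\oob(m_*)\geq4\sigma^2/s_0\qquad\text{and}\qquad\|R_M\|_n^2\leq2\sigma^2.
\]
For every $m\geq M$, \eqref{eq:identity} and~\eqref{eq:gain} then give
\[
\oob(m)\geq\oob(M)-\frac{\|R_M\|_n^2}{1-s}>\oob(m_*).
\]
So the minimum is attained, at some $\hat m\leq M$. Point i) and $\oob(\hat m)\leq\oob(m_*)$ yield $(1-\delta)\Gamma(\hat m)\leq(1+\delta)\Gamma_*+2n^{\delta-1}$. As $\delta$ is arbitrary, this is the first bound of point ii). The second follows from it because $X^{(1)}$ is negligible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
\textit{Point i).} Evaluating $\Gamma$ at a time close to $n^{r/(\beta+r)}$ gives $\Gamma_*\leq Cn^{-\beta/(\beta+r)}$. By Theorem~\ref{thm:main}, both terms of $\Gamma(\hat m)$ are at most $Cn^{-\beta/(\beta+r)}$ with high probability. The linear term gives $\lambda\hat m\leq Cn^{r/(\beta+r)}$, and the bias term then gives the reverse inequality. Hence $B(\hat m)\asymp n^{-\beta/(\beta+r)}$, and Theorem~\ref{thm:main} with $\delta$ small transfers this to the error.

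\smallskip\noindent
\textit{Point ii).} We have $t_n\leq n$ and $t_n^{1/(2r)}/n=t_n^{-\beta/r}=n^{-2\beta/(2\beta+1)}$. By~\eqref{eq:path2}, for $m\leq m_n$, the square root of the expected error differs from $\sqrt{B(m)}$ by at most $Ct_n^{-\beta/(2r)}$. Both claims now follow from the hypothesis on $B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spline}]
\textit{Condition a).} Write $h=P+v$, where $P$ is a polynomial of degree less than $r$ and $\|v\|_\infty\leq\|h^{(r)}\|_{L^2}$. Suppose $P\neq0$ and let $c=s_0/(8r)$. By~\eqref{eq:design}, for $n$ large, at most $s_0n/2$ design points lie within distance $c$ of the real part of a root of $P$. Let $x$ be any other design point. Then $|y-z|\leq(1+1/c)|x-z|$ for every root $z$ and every $y\in[0,1]$, so that $\|P\|_\infty\leq C|P(x)|$. At least half of each bag consists of such points. Hence $\|P\|_\infty\leq C\|P\|_\xi$ and
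\[
\|h\|_\infty\leq C\big(\|h\|_\xi+\|h^{(r)}\|_{L^2}\big).
\]
This gives a), and shows that $|\cdot|$ is equivalent to the Sobolev norm.

\smallskip\noindent
\textit{Condition b).} For $N\geq1$, take as knots the points $l/N$, $0\leq l\leq N$, and every $\lceil n/N\rceil$-th design point. An open interval between consecutive knots has length at most $1/N$ and contains at most $n/N$ design points. Suppose that $h,\ldots,h^{(r-1)}$ vanish at the knots, which is a set of at most $r(2N+1)$ linear conditions. Taylor's formula on each interval then gives $\|h\|_n^2\leq N^{-2r}\|h^{(r)}\|_{L^2}^2$. The $\mu_j$ are the max-min values of $\|h\|_n^2/|h|^2$. Hence $\mu_j\leq N^{-2r}/\nu$ for $j>r(2N+1)$, which gives b).

\smallskip\noindent
\textit{Eigenvalues.} The $\ell_j$ are the min-max values of $\|h^{(r)}\|_{L^2}^2/\|h\|_n^2$. Let $\ell_j^\infty$ be those of $\|h^{(r)}\|_{L^2}^2/\|h\|_{L^2}^2$. The periodic functions form a subspace of codimension $r$, on which the latter values are $(2\pi l)^{2r}$, $l\in\mathbb Z$. By interlacing, $\ell_j^\infty\sim(\pi j)^{2r}$. An integration by parts and~\eqref{eq:design} give
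\[
\big|\,\|h\|_n^2-\|h\|_{L^2}^2\big|\leq\frac{2\log n}{\sqrt n}\|h\|_{L^2}\|h'\|_{L^2}
\leq\frac{Cj\log n}{\sqrt n}\big(\|h\|_{L^2}^2+j^{-2r}\|h^{(r)}\|_{L^2}^2\big).
\]
The last step uses the interpolation inequality $\|h'\|_{L^2}\leq C(j\|h\|_{L^2}+j^{1-r}\|h^{(r)}\|_{L^2})$. So the quadratic forms obtained by adding $j^{-2r}\|h^{(r)}\|_{L^2}^2$ to $\|h\|_n^2$ and to $\|h\|_{L^2}^2$ have ratio $1+o(1)$, uniformly in $h$. By the min-max principle,
\[
\frac{\ell_j}{j^{2r}+\ell_j}\sim\frac{\ell_j^\infty}{j^{2r}+\ell_j^\infty}\longrightarrow\frac{\pi^{2r}}{1+\pi^{2r}},
\]
and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\alpha=\beta/r$ and $\chi_n=\sigma^2d/n$, so that $v_n=\rho^{2/(1+\alpha)}(\nu\chi_n)^{\alpha/(1+\alpha)}$. On $\mathcal F(\beta,\rho)$ we have $\sum_j\theta_j^2\mu_j^{-\alpha}\leq C$, and hence $B(m)\leq C(1+\lambda m)^{-\alpha}$. With~\eqref{eq:path2}, this proves point iii). It also gives $\Gamma_*\leq Cv_n$, so that Theorem~\ref{thm:main} yields
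\begin{equation}\label{eq:near}
\Gamma(\hat m)=\Gamma_*+o_\P(v_n),\qquad\|\hat F_{\hat m}-f_n\|_n^2=B(\hat m)+o_\P(v_n).
\end{equation}

\smallskip\noindent
\textit{Point i).} For a given $m$, let $y_j=\theta_j^2(1-\lambda\mu_j)^{2m}$ and
\[
\chi(m)=\frac{B(m)-B(m+1)}{2\lambda}=\sum_{j\geq2}y_j\mu_j(1-\lambda\mu_j/2).
\]
The number $\nu\ell_j\mu_j(1-\lambda\mu_j/2)=(1-\mu_j)(1-\lambda\mu_j/2)$ lies in $[0,1]$ and is at least $1-3\mu_j/2$. Its power $\alpha/(1+\alpha)$ is therefore also at least $1-3\mu_j/2$. Multiply by $y_j$, sum over $j\geq2$ and apply H\"older's inequality. Since $\sum_jy_j\ell_j^\alpha\leq\rho^2$ and $\sum_{j\geq2}y_j\mu_j\leq2\chi(m)$, we obtain
\[
B(m)\leq\rho^{2/(1+\alpha)}\big(\nu\chi(m)\big)^{\alpha/(1+\alpha)}+3\chi(m).
\]
Fix $\delta>0$, and let $m'$ be the first index with $\chi(m')\leq(1+\delta)\chi_n$. Then $B(m')\leq(1+\delta)v_n+O(1/n)$. For $l<m'$,
\[
\Gamma(l)-\Gamma(l+1)=2\lambda(\chi(l)-\chi_n)\geq\frac\delta{1+\delta}\big(B(l)-B(l+1)\big).
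\]
If $\hat m<m'$, we sum this over $\hat m\leq l<m'$. If $\hat m\geq m'$, we use that $B$ is non-increasing. In both cases
\[
B(\hat m)\leq B(m')+\frac{1+\delta}\delta\big(\Gamma(\hat m)-\Gamma_*\big).
\]
We conclude with~\eqref{eq:near}, as $\delta$ is arbitrary.

\smallskip\noindent
\textit{Point ii).} By Proposition~\ref{prop:spline}, there is $j\asymp n^{1/(2\beta+2r)}$ such that $\ell_j^{1+\alpha}\sim\rho^2/(\nu\chi_n)$. Take $f_n=\theta u_j$ on the design, with $\theta^2=\rho^2\ell_j^{-\alpha}$. Then $f_n\in\mathcal F(\beta,\rho)$ for $n$ large, $\theta^2\sim v_n$ and $\theta^2\mu_j\sim\chi_n$. In the variable $y=-2m\log(1-\lambda\mu_j)$,
\[
B(m)=\theta^2e^{-y},\qquad\Gamma(m)=\theta^2\big(e^{-y}+(1+o(1))\,y\big),
\]
where the $o(1)$ does not depend on $m$. Since $\Gamma_*\leq\Gamma(0)=\theta^2$, \eqref{eq:near} shows that the value $\hat y$ corresponding to $\hat m$ satisfies $e^{-\hat y}+(1+o(1))\hat y\leq1+o_\P(1)$. This forces $\hat y\to0$ in probability. Hence $B(\hat m)/v_n\to1$, and~\eqref{eq:near} ends the proof.
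\end{proof}

\subsection{Proofs for Section~\ref{sec:trees}}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Put
\[
H_m=\hat F_m-\bar Y_n=\lambda\sum_{l<m}h_l,\qquad Q_m=\lambda\sum_{l<m}\|h_l\|_{\xi_{l+1}}^2,\qquad\delta_n=\frac{(\log n)^{3p}}n.
\]
By~\eqref{eq:identity} and~\eqref{eq:gain},
\begin{equation}\label{eq:basic}
(1-s)\,\oob(m)\geq\|R_m\|_n^2-\|\tilde Y\|_n^2+sQ_m.
\end{equation}
We show that the decrease of the training error cannot pay for $sQ_m$. The $O_\P$ and $o_\P$ terms below do not depend on $m$.

\smallskip\noindent
\textit{Step 1: removing a low-dimensional part of the noise.} Let $N=\lceil(\log n)^2\rceil$. Order the sample along each coordinate, and cut it after $[(1+1/N)^l]$ points, $l\geq0$, counted from either end. This defines a product grid with $O((\log n)^{3p})$ cells. Let $\Pi$ be the orthogonal projection on the vectors that are constant on the cells.

A half-space with $j\geq1$ design points contains a half-space of the grid with more than $j-(j+1)/N\geq j(1-2/N)$ points. A box is an intersection of $2p$ half-spaces, so it differs from a box of the grid by at most $4pn/N$ points. In both cases (S) and (D), it follows that
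\[
\|(I-\Pi)\one_A\|_n^2\leq C\|\one_A\|_n^2/N,\qquad A\in\mathcal A.
\]
The family $\mathcal A$ has at most $(n+1)^{2p}$ elements. A union bound for sub-Gaussian variables gives $\|(I-\Pi)\varepsilon\|_*^2=O_\P(\log n/(nN))$. With $U=\tilde f+(I-\Pi)\varepsilon$, we thus have
\begin{equation}\label{eq:U}
\tilde Y=\Pi\tilde\varepsilon+U,\qquad\|\Pi\tilde\varepsilon\|_n^2=O_\P(\delta_n),\qquad\|U\|_*=o_\P(n^{-1/2}).
\end{equation}

\smallskip\noindent
\textit{Step 2: the length of the path.} Every leaf $A$ of a tree fitted on the bag $\xi$ satisfies $s|A|/|A\cap\xi|\leq W(\xi)$, where $W(\xi)=\kappa$ in case (D) and
\[
W(\xi)=2+\sum_{A\in\mathcal A}|A|\,\one\{|A\cap\xi|<s|A|/2\}
\]
in case (S). Hence $\|h_l\|_n^2\leq W(\xi_{l+1})\|h_l\|_{\xi_{l+1}}^2$. In case (S), the family $\mathcal A$ has at most $2p$ sets of each size, and the event in the sum has probability at most $e^{-s^2|A|/2}$ by~\eqref{eq:mgf}. So $\E W(\xi)\leq C$ in both cases. The maximal inequality for averages of non-negative i.i.d. variables gives
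\[
\P\Big(\sup_{m\geq1}\frac1m\sum_{l=1}^mW(\xi_l)>x\Big)\leq\frac{\E W(\xi)}x,
\]
so this supremum is $O_\P(1)$. The trees have a bounded number of leaves, whence $|\langle U,h_l\rangle_n|\leq C\|U\|_*\|h_l\|_n$. By the Cauchy--Schwarz inequality and~\eqref{eq:U}, for all $m$,
\begin{equation}\label{eq:UH}
|\langle U,H_m\rangle_n|\leq o_\P(1)\sqrt{\frac{\lambda m}n\,Q_m}.
\end{equation}

\smallskip\noindent
\textit{Step 3: the penalty grows at least linearly.} On the bag, $h_l$ is the projection of $R_l$ on a space containing the constants. So $\|h_l\|_{\xi_{l+1}}^2\geq X_l^2$, where $X_l$ is the mean of the in-bag residuals. Lemma~\ref{lem:sampling} gives $\E_lX_l^2\geq c\|R_l\|_n^2/n$ and $\E_lX_l^4\leq C(\E_lX_l^2)^2$. By the Paley--Zygmund inequality, for some $c>0$, the event $E_l=\{X_l^2\geq c\|R_l\|_n^2/n\}$ has conditional probability at least $c$. With $c'=c(1-e^{-1})$, the sequence $\exp(c'm-\sum_{l<m}\one_{E_l})$ is then a positive supermartingale started from $1$. Its supremum is $O_\P(1)$, so that
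\[
\sum_{l<m}\one_{E_l}\geq c'm-O_\P(1)\quad\text{for all }m.
\]
Let $\tau\leq\infty$ be the first $m$ with $\|R_m\|_n^2<\|\tilde Y\|_n^2/2$. Since $\|\tilde Y\|_n^2=\|\tilde f\|_n^2+\sigma^2+o_\P(1)$, we obtain, with high probability and for all finite $m\leq\tau$,
\begin{equation}\label{eq:time}
\lambda m/n\leq CQ_m+O_\P(1/n).
\end{equation}

\smallskip\noindent
\textit{Step 4: conclusion.} By~\eqref{eq:U}, \eqref{eq:UH} and~\eqref{eq:time}, for all finite $m\leq\tau$,
\begin{equation}\label{eq:decrease}
\|R_m\|_n^2-\|\tilde Y\|_n^2=\|H_m\|_n^2-2\langle\tilde Y,H_m\rangle_n\geq\tfrac12\|H_m\|_n^2-o_\P(1)\,Q_m-O_\P(\delta_n).
\end{equation}
If $\tau$ is finite, the left-hand side at $m=\tau$ is less than $-\|\tilde Y\|_n^2/2$. Outside an event of vanishing probability, this forces $sQ_\tau>\|\tilde Y\|_n^2$. As $Q$ is non-decreasing, \eqref{eq:basic} then gives $\oob(m)>0$ for all $m\geq\tau$.

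With high probability, every $m$ with $\oob(m)\leq0$ therefore satisfies $m<\tau$. By~\eqref{eq:basic} and~\eqref{eq:decrease}, it also satisfies
\[
\tfrac12\|H_m\|_n^2+\tfrac s2Q_m\leq O_\P(\delta_n),
\]
and~\eqref{eq:time} gives $\lambda m\leq O_\P(n\delta_n)$. These indices form a finite set containing $0$. So the minimum is attained in this set, and $\hat m$ satisfies both bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trees}]
Let $\psi\neq0$ be a smooth function with support in $(0,1)$ and integral zero. For an integer $N$, put
\[
f_n(x)=cN^{-\beta}\prod_{j=1}^p\ \sum_{l=N}^{2N-1}\psi(3Nx^{(j)}-l).
\]
This function is supported in $[1/3,2/3]^p$, and it lies in the unit H\"older ball if $c$ is small. Its integral over any box is $O(N^{-\beta-p})$. The function $N^\beta f_n$ is uniformly bounded and boxes form a Vapnik--Chervonenkis class, so
\[
\sup_{A\text{ box}}|\langle f_n,\one_A\rangle_n|=O(N^{-\beta-p})+O_\P(N^{-\beta}n^{-1/2}).
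\]
With high probability, every $A\in\mathcal A$ that meets the support of $f_n$ contains at least $\min(1/4,1/\kappa)\,n$ points. The same bound therefore holds for $\|\tilde f_n\|_*\leq2\|f_n\|_*$.

Choose $N=N_n$ such that $N^{\beta+p}/\sqrt n\to\infty$, slowly enough that $w_n$ and $(\log n)^{3p}/n$ are both $o(N^{-2\beta})$. Then $\sqrt n\|\tilde f_n\|_*\to0$ in probability, and Theorem~\ref{thm:trees} applies conditionally on the design. The function $N^\beta f_n$ has integral zero and its $L^2$ norm does not depend on $N$, so $\|\tilde f_n\|_n\asymp N^{-\beta}$ with high probability. We conclude with
\[
\|\hat F_{\hat m}-f_n\|_n\geq\|\tilde f_n\|_n-\|\hat F_{\hat m}-\bar Y_n\|_n.\qedhere
\]
\end{proof}

\subsection{Proof for Section~\ref{sec:illustration}}

\begin{proof}[Proof of Proposition~\ref{prop:tent}]
For $u>0$, let
\[
\mathcal K(u)=\min_{h\in\mathcal H}\Big(\|\tilde f-h\|_n^2+\frac{|h|^2}u\Big)=\sum_{j\geq2}\frac{\theta_j^2}{1+u\mu_j}.
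\]
We first show that $\mathcal K(u)\asymp u^{-3/4}$ for $u_0\leq u\leq n^{3/2}$, where $u_0\geq1$ is a large constant. Put $b=u^{-1/4}\geq n^{-3/8}$. By~\eqref{eq:design}, an interval of length $2b$ contains $(2+o(1))nb$ design points, and their distribution is asymptotically uniform after rescaling to $[-1,1]$. Both facts hold uniformly in $b$.

For the upper bound, replace $\tilde f$ within distance $b$ of each kink by the parabola that makes the function continuously differentiable. The resulting $h$ satisfies $\|\tilde f-h\|_n^2\leq Cb^3$ and $|h|^2\leq C/b$. Hence $\mathcal K(u)\leq Cb^3$.

For the lower bound, let $h\in\mathcal H$ and let $I$ be the interval of radius $b$ around one kink. On $I$, the function $h$ differs from an affine function $P$ by at most $Cb^{3/2}|h|$. The functions $1$, $x$ and $|x|$ are linearly independent in $L^2([-1,1])$, so
\[
cb^3\leq\frac1n\sum_{x_i\in I}\big(\tilde f(x_i)-P(x_i)\big)^2\leq2\|\tilde f-h\|_n^2+Cb^4|h|^2.
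\]
Hence $\mathcal K(u)\geq cb^3$.

Now let $t=\lambda m\leq n$. The inequality $B(m)\leq\min(B(0),\mathcal K(t))$ gives the upper bound on $B$. For the lower bound, let $v=u_0+2t$. For $L\geq1$ and $\mu>1/v$, we have $(1+Lv\mu)^{-1}\leq2L^{-1}(1+v\mu)^{-1}$. Therefore
\[
\sum_{j\geq2,\ \mu_j\leq1/v}\theta_j^2\geq\mathcal K(Lv)-\frac2L\mathcal K(v)\geq\big(cL^{-3/4}-CL^{-1}\big)v^{-3/4},
\]
and the bracket is positive for a large constant $L$. For the indices in this sum, $(1-\lambda\mu_j)^m\geq1-t/v\geq1/2$. Thus $B(m)\geq c(1+t)^{-3/4}$.
\end{proof}

\end{document}
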